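\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{Def}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\grad}{\operatorname{grad}}
\newcommand{\RDp}{\mathbb{R}^N_+}
\newcommand{\RDpp}{\mathbb{R}^N_{++}}
\newcommand{\simplex}{\Delta^N_{+}}
\newcommand{\du}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Hybrid Convergence Rate\\
for Computing Augustin Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Tsai, Cheng, and Li gave an $\mathcal{O}(1/T)$ error bound for Riemannian gradient descent when convexity and smoothness hold in two different metrics, and applied it to the Augustin information of every positive order.
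We give a simpler proof of the theorem and of its application, with no loss in the constants.
The theorem follows from one substitution into the quadratic model that each step minimizes.
The proof never uses the limit of the iterates, whose existence the original analysis needs but does not establish.
As a complement, we bound the error for the Augustin information by a quantity that does not depend on the later iterates.
\end{abstract}

\section{Introduction}

Several error exponents in channel coding are expressed through the \emph{Augustin information} \cite{augustin,csiszar,nakiboglu}, which in general has to be computed iteratively.
Let $p$ be a random probability vector on $N$ letters, namely the output distribution of a channel given a random input.
For $\alpha\in(0,\infty)\setminus\{1\}$, the order-$\alpha$ Augustin information is
\begin{equation}\label{eq:problem}
  \min_{x\in\simplex} f_\alpha(x),\qquad
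  f_\alpha(x):=\E D_\alpha(p\Vert x),\qquad
  D_\alpha(p\Vert x):=\frac{1}{\alpha-1}\log\langle p^\alpha,x^{1-\alpha}\rangle .
\end{equation}

Wang, Tsai, Cheng, and Li \cite{wang} solve this problem by Riemannian gradient descent (RGD).
Their main theorem \cite[Theorem~4.6]{wang} concerns a function $f$ that is geodesically convex in a metric $\mathfrak g$ and geodesically $L$-smooth in a metric $\mathfrak h$.
It states that RGD in $\mathfrak h$ with step size $1/L$ satisfies
\begin{equation}\label{eq:original}
  f(x_{T+1})-f(x_\infty)\le\frac{2L}{T}\sup_{t\in\mathbb N}
  \Vert\log_{\mathfrak g(x_t)}x_\infty\Vert_{\mathfrak h(x_t)}^2,
  \qquad x_\infty:=\lim_{t\to\infty}x_t .
\end{equation}
From it they derive an $\mathcal O(1/T)$ rate for \eqref{eq:problem} \cite[Proposition~5.6]{wang}.

We reprove both statements from the definitions. The simplifications are as follows.
\begin{enumerate}[(i)]
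\item The proof of \eqref{eq:original} in \cite{wang} combines a descent lemma with the Cauchy--Schwarz inequality to obtain a quadratic recursion.
It solves the recursion by taking reciprocals, which requires the errors to be positive and monotone.
We obtain a \emph{linear} recursion in one line and use none of these ingredients.

\item To turn \eqref{eq:original} into a bound on the optimization error, the original analysis argues that the gradients vanish, that $x_\infty$ exists, and that $x_\infty$ is optimal, with a separate proof for a limit on the boundary \cite[Lemmas~4.3, 4.5, 5.5, and Corollary~4.4]{wang}.
We compare directly with a minimizer, so all four statements drop out.
This also avoids a gap (Remark~\ref{rmk:limit}).

\item For \eqref{eq:problem}, our hypotheses reduce to the bound $ae^{1-a}\le1$, a variance bound, and the power mean inequality.
\end{enumerate}
Section~\ref{sec:main} contains the whole proof of the main theorem, and Appendices~\ref{app:step} and~\ref{app:rate} contain the whole proof of the application.
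Section~\ref{sec:explicit} adds a bound without the supremum, which neither proof needs.

\medskip
\noindent\textbf{Notations.}\quad
We keep the notation of \cite{wang}.
Thus $\RDp$, $\RDpp$, and $\simplex$ are the closed orthant, the open orthant, and the probability simplex.
The entries of $x$ are $x^{(i)}$ for $i\in[N]$, and $\one$ is the vector of ones.
Scalar functions, the product $\odot$, and the quotient $\oslash$ act entry by entry.
We write $\overline x:=x/\Vert x\Vert_1$.
Sums weighted by $p^\alpha$ or by a probability vector run over the support of the weights, so \eqref{eq:problem} defines $f_\alpha$ on $\RDp$ with values in $(-\infty,\infty]$.

\section{Related Work}

\subsection{Computing the Augustin Information}
Tsai et al.\ \cite{tsai} proved linear convergence of Augustin's fixed-point iteration for $\alpha\in(1/2,1)\cup(1,3/2)$.
Chu, Tseng, and Li \cite{chu25} gave a linearly convergent iteration for $\alpha\in(1/2,1)\cup(1,\infty)$.
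They also identified \eqref{eq:problem} with a Fisher market problem, for which Cheung, Cole, and Tao \cite{cheung} had obtained a linear rate in the range corresponding to $\alpha<1$.
Chu and Li \cite{chu26} unified such multiplicative methods through mirror descent.
These rates are faster than $\mathcal O(1/T)$, but they concern other algorithms and imply neither statement reproved here.

\subsection{Hybrid Analysis}
We know of no earlier proof of \eqref{eq:original} other than the one in \cite{wang}.
The devices in our proof are classical in Euclidean space.
Nesterov \cite{nesterov} compares a gradient step with a partial step toward the optimum, and Fatkhullin, He, and Hu \cite{fatkhullin} use such partial steps for functions that are convex after a change of variables.
The fraction $2/(t+1)$ comes from the analysis of the Frank--Wolfe method \cite{jaggi}, and Bansal and Gupta \cite[Section~3.1]{bansal} use the matching weights $t(t+1)$ for gradient descent.
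Our observation is that the comparison can be made inside one tangent space, so that the optimum need not even lie in the manifold.

\section{Preliminaries}

\subsection{Geodesically Convex Optimization}
Let $f$ be differentiable on a Riemannian manifold $\mathcal M$.
Its gradient is defined by $\langle\grad f(x),v\rangle_x=\du f(x)[v]$, where the differential $\du f$ does not depend on the metric.
As in \cite{wang}, the map $\exp_x$ is defined on all of $T_x\mathcal M$, its inverse is $\log_x$, and the distance from $x$ to $y$ is $\Vert\log_xy\Vert_x$.
When there are two metrics, a subscript shows which is meant.

\begin{Def}\label{def:geodesic}
The function $f$ is \emph{g-convex} if the first inequality below holds for all $x,y\in\mathcal M$, and \emph{g-$L$-smooth} if the second does:
\[
  0\le f(y)-f(x)-\du f(x)[\log_xy]\le\frac L2\Vert\log_xy\Vert_x^2 .
\]
\end{Def}

RGD with step size $1/L$ is the iteration
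\begin{equation}\label{eq:RGD}
  x_{t+1}=\exp_{x_t}(v_t),\qquad v_t:=-\frac1L\grad f(x_t).
\end{equation}

\subsection{Power Means}
For $q\in\simplex$, $r\in\RDp$, and $s\neq0$, let $M_s(r;q):=\langle q,r^s\rangle^{1/s}$.
This is read as $0$ if $s<0$ and $r$ has a zero in the support of $q$.
The power mean inequality, a form of Jensen's inequality, says that $M_s(r;q)$ is non-decreasing in $s$.

\section{Hybrid Analysis in a Single Tangent Space}\label{sec:main}

The step $v_t$ in \eqref{eq:RGD} minimizes the quadratic model
\[
  Q_t(v):=\du f(x_t)[v]+\frac L2\Vert v\Vert_{x_t}^2,\qquad v\in T_{x_t}\mathcal M,
\]
because the gradient of $Q_t$ is $L(v-v_t)$.
Convexity is needed only to supply a competing vector, so we state the theorem in terms of that vector.

\begin{thm}\label{thm:main}
Let $\{x_t\}$ be given by \eqref{eq:RGD}.
Suppose that $c\in\mathbb R$ and $w_t\in T_{x_t}\mathcal M$ satisfy, for all $t$,
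\begin{equation}\label{eq:hyp}
  f(x_{t+1})\le f(x_t)+Q_t(v_t)
  \qquad\text{and}\qquad
  f(x_t)+\du f(x_t)[w_t]\le c .
\end{equation}
Then, for every $T\ge1$,
\[
  f(x_{T+1})-c\le\frac{2L}{T+1}\max_{t\le T}\Vert w_t\Vert_{x_t}^2 .
\]
\end{thm}

\begin{proof}
Put $\delta_t:=f(x_t)-c$. By \eqref{eq:hyp} and the minimality of $v_t$,
\[
  \delta_{t+1}\le\delta_t+Q_t\Big(\frac{2w_t}{t+1}\Big)
  \le\frac{t-1}{t+1}\,\delta_t+\frac{2L}{(t+1)^2}\Vert w_t\Vert_{x_t}^2 .
\]
Hence $t(t+1)\delta_{t+1}-(t-1)t\,\delta_t\le2L\Vert w_t\Vert_{x_t}^2$.
Sum over $t=1,\dots,T$ and divide by $T(T+1)$.
\end{proof}

\begin{cor}\label{cor:hybrid}
Let $f$ be g-convex in $\mathfrak g$ and g-$L$-smooth in $\mathfrak h$, and run \eqref{eq:RGD} in $\mathfrak h$ from any $x_1\in\mathcal M$.
For every $z\in\mathcal M$ and $T\ge1$,
\[
  f(x_{T+1})-f(z)\le\frac{2L}{T+1}\max_{t\le T}
  \Vert\log_{\mathfrak g(x_t)}z\Vert_{\mathfrak h(x_t)}^2 .
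\]
In particular, the choice $z=x_\infty$ gives \eqref{eq:original}.
\end{cor}

\begin{proof}
With $c=f(z)$ and $w_t=\log_{\mathfrak g(x_t)}z$, the two conditions in \eqref{eq:hyp} are instances of smoothness in $\mathfrak h$ and convexity in $\mathfrak g$.
\end{proof}

\begin{rmk}\label{rmk:limit}
The statement \eqref{eq:original} presupposes that $x_\infty$ exists.
In \cite[Corollary~4.4]{wang}, existence is inferred from the fact that the steps tend to zero, which is not sufficient.
For example, $\log(1+e^x)$ is convex, $1/4$-smooth, and bounded below on $\mathbb R$, but it has no critical point, so gradient descent does not converge.
Theorem~\ref{thm:main} holds whether or not the iterates converge.
\end{rmk}

\section{Application: Computing Augustin Information}

The algorithm in this section is that of \cite{wang}.
So are the ideas of confining it to the unit box and of differentiating twice along a geodesic.
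We prove all the properties that we use.

\subsection{Poincar\'e Metric}
The Poincar\'e metric on $\RDpp$ is the Euclidean metric in the coordinates $\log x$. Thus
\[
  \Vert v\Vert_x=\Vert v\oslash x\Vert_2,\qquad
  \exp_x(v)=x\odot\exp(v\oslash x),\qquad
  \grad f(x)=x^2\odot\nabla f(x).
\]
Set $g_\alpha(x):=\langle\one,x\rangle+f_\alpha(x)$ and $L:=1+|1-\alpha|$.
For $x\in\RDpp$, define the probability vectors
\[
  q(x):=\frac{p^\alpha\odot x^{1-\alpha}}{\langle p^\alpha,x^{1-\alpha}\rangle},
  \qquad m(x):=\E\,q(x).
\]
The derivatives of $D_\alpha(p\Vert x)$ in $x$ are continuous on $\simplex\times\RDpp$, and $\simplex$ is compact, so we may differentiate under the expectation.
This gives $\nabla g_\alpha(x)=\one-m(x)\oslash x$, and RGD for $g_\alpha$ reads
\begin{equation}\label{eq:iteration}
  x_{t+1}=x_t\odot\exp\Big(\frac{m(x_t)-x_t}{L}\Big).
\end{equation}

\subsection{Error Bound}
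The next lemma, proved in Appendix~\ref{app:step}, provides the two conditions in \eqref{eq:hyp}.

\begin{lemma}\label{lemma:step}
Let $x\in(0,1]^N$, $u:=(m(x)-x)/L$, and $x_+:=x\odot\exp(u)$. Then:
\begin{enumerate}[(i)]
\item $x_+\in(0,1]^N$ and
$g_\alpha(x_+)\le g_\alpha(x)+\langle\nabla g_\alpha(x),x\odot u\rangle+\frac L2\Vert u\Vert_2^2\le g_\alpha(x)$;
\item $g_\alpha(x)+\langle\nabla g_\alpha(x),z-x\rangle\le g_\alpha(z)$ for all $z\in\RDp$.
\end{enumerate}
\end{lemma}

Let $x^\star$ be a minimizer in \eqref{eq:problem}.
The difference $x^\star-x_t$ is a tangent vector at $x_t$ even when $x^\star$ has zero entries.
Theorem~\ref{thm:main} therefore applies with no separate boundary case.

\begin{prop}\label{prop:rate}
Let $\{x_t\}$ follow \eqref{eq:iteration} with $x_1\in(0,1]^N$. For every $T\ge1$,
\[
  f_\alpha(\overline x_{T+1})-f_\alpha(x^\star)
  \le\frac{2(1+|1-\alpha|)}{T+1}\max_{t\le T}\Vert x^\star\oslash x_t-\one\Vert_2^2 .
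\]
Moreover, $\sup_{t\in\mathbb N}\Vert x^\star\oslash x_t-\one\Vert_2<\infty$.
\end{prop}

The proof is in Appendix~\ref{app:rate}.
This contains \cite[Proposition~5.6]{wang}, where $x_1$ is a probability vector whose entries must be positive for the metric and the quotient $x^\star\oslash x_1$ to be defined.

\subsection{An Explicit Constant}\label{sec:explicit}
The constant above depends on the trajectory, and we now remove this dependence.
In this subsection only, let $p$ take finitely many values.
We use the classical fact that $x^\star$ is then unique, has support $S:=\{i:\E p^{(i)}>0\}$, and satisfies $m(x^\star)=x^\star$ \cite[Lemma~13]{nakiboglu}.
Consider the Itakura--Saito divergence
\[
  B(x):=\sum_{i\in S}\Big(\frac{x^{\star(i)}}{x^{(i)}}-1-\log\frac{x^{\star(i)}}{x^{(i)}}\Big).
\]

\begin{prop}\label{prop:explicit}
Let $p$ take finitely many values, and let $\{x_t\}$ follow \eqref{eq:iteration} with $x_1\in(0,1]^N$.
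Then $B(x_t)$ is non-increasing, $x_t\to x^\star$, and for every $T\ge1$,
\[
  f_\alpha(\overline x_{T+1})-f_\alpha(x^\star)
  \le\frac{1+|1-\alpha|}{T}\big(B(x_1)+N-|S|\big).
\]
\end{prop}

The choice of $B$ is suggested by a known equivalence: in continuous time, gradient descent in $\log x$ is mirror descent with the logarithmic barrier \cite{amid,ghai}.
Bounds of this form are standard for mirror descent \cite{bauschke}, but the discrete iteration \eqref{eq:iteration} is a different method.
Appendix~\ref{app:explicit} absorbs the discretization error by H\"older's inequality, in a step analogous to the use of Jensen's inequality in the analysis of the EM algorithm \cite{iusem}.

\section{Conclusion}
The hybrid theorem follows from comparing the RGD step with one other tangent vector.
The second metric serves only to produce that vector, and the limit of the iterates plays no role.
For the Augustin information with a finite input alphabet, the convergence of the iterates comes afterwards, together with a constant determined by $\alpha$, $x_1$, and $x^\star$.

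\appendix
\section*{Appendices}

\section{Proof of Lemma \ref{lemma:step}}\label{app:step}

(i) Let $\gamma(s):=x\odot\exp(su)$ for $s\in[0,1]$.
Since $m(x)\le\one$, $x\le\one$, and $L\ge1$, we have $\gamma(s)\le x\odot\exp(\one-x)\le\one$.
The second derivative of a log-sum-exp function is a variance, so
\[
  \frac{\du^2}{\du s^2}g_\alpha(\gamma(s))
  =\langle\gamma(s),u^2\rangle+(\alpha-1)\,\E\operatorname{Var}_{q(\gamma(s))}(u)
  \le L\Vert u\Vert_2^2,
\]
where $\operatorname{Var}_q(u):=\langle q,u^2\rangle-\langle q,u\rangle^2\in[0,\Vert u\Vert_2^2]$.
Taylor's theorem gives the first inequality.
The second holds because $x\odot\nabla g_\alpha(x)=-Lu$.

\medskip\noindent
(ii) By the definition of $q(x)$,
\begin{equation}\label{eq:identity}
  f_\alpha(z)-f_\alpha(x)=-\E\log M_{1-\alpha}(z\oslash x;q(x)).
\end{equation}
Since $-\log M_{1-\alpha}\ge1-M_{1-\alpha}\ge1-M_1$, the right-hand side is at least
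$1-\langle m(x),z\oslash x\rangle=\langle\nabla f_\alpha(x),z-x\rangle$.
Add $\langle\one,z-x\rangle$ to both sides. \qed

\section{Proof of Proposition \ref{prop:rate}}\label{app:rate}

For nonzero $x\in\RDp$,
\begin{equation}\label{eq:scale}
  g_\alpha(x)=f_\alpha(\overline x)+\Vert x\Vert_1-\log\Vert x\Vert_1\ge f_\alpha(\overline x)+1,
\end{equation}
with equality on the simplex.
Hence $f_\alpha(\overline x_{T+1})-f_\alpha(x^\star)\le g_\alpha(x_{T+1})-g_\alpha(x^\star)$.
By Lemma~\ref{lemma:step}, Theorem~\ref{thm:main} applies to $g_\alpha$ with $c=g_\alpha(x^\star)$ and $w_t=x^\star-x_t$.
This proves the error bound.

For the supremum, fix $i$ with $x^{\star(i)}>0$. It suffices to show that $\inf_tx_t^{(i)}>0$.
We have $p^{(i)}>0$ with positive probability.
Otherwise, setting the $i$-th entry of $x^\star$ to zero would lower $g_\alpha$, whereas $x^\star$ minimizes $g_\alpha$ by \eqref{eq:scale}.
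\begin{itemize}
\item Let $\alpha>1$. If $x_t^{(i)}\to0$ along a subsequence, then $D_\alpha(p\Vert x_t)\to\infty$ along it whenever $p^{(i)}>0$.
As $D_\alpha(p\Vert x_t)\ge-\log\Vert x_t\Vert_1\ge-\log N$, Fatou's lemma contradicts $g_\alpha(x_t)\le g_\alpha(x_1)$.

\item Let $\alpha<1$ and $\kappa:=\E[(p^{(i)})^\alpha]/N>0$.
The denominator of $q(x_t)$ is at most $N$, so $m(x_t)^{(i)}\ge\kappa\,(x_t^{(i)})^{1-\alpha}$.
Thus a step cannot decrease the entry when it is below $\kappa^{1/\alpha}$, and no step divides it by more than $e$.
Therefore $x_t^{(i)}\ge\min\{x_1^{(i)},\kappa^{1/\alpha}/e\}$. \qed
\end{itemize}

\section{Proof of Proposition \ref{prop:explicit}}\label{app:explicit}

Assume first that $S=[N]$, and put $\theta:=1-1/L\in(0,1)$.
Fix $t$ and write $x:=x_t$, $m:=m(x)$, $r:=x^\star\oslash x$, and $q^\star:=q(x^\star)$.

The function $se^{-s}$ increases on $(0,1]$.
So for $a,s\in(0,1]$, we have $e^{a-s}\le a/s$ if $s\le a$, and the reverse inequality if $s\ge a$.
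For $a,b\in(0,1]$ in either order, it follows that
\[
  \frac{e^{(a-b)/L}-1}{a}
  =\frac1{La}\int_b^ae^{(a-s)/L}\,\du s
  \le\frac1{La}\int_b^a\Big(\frac as\Big)^{1/L}\du s
  =\frac{1-(b/a)^\theta}{L\theta}.
\]
Take $a=x^{(i)}$ and $b=m^{(i)}$, and sum with weights $x^{\star(i)}$:
\begin{equation}\label{eq:reciprocal}
  \langle x^\star,x_{t+1}^{-1}-x^{-1}\rangle
  \le\frac{1-\langle x^\star,(m\oslash x)^\theta\rangle}{L\theta}.
\end{equation}

Let $W:=M_{\alpha-1}(r;q^\star)$.
Then $q(x)=W^{1-\alpha}\,q^\star\odot r^{\alpha-1}$, and \eqref{eq:identity} with base point $x^\star$ gives $\E\log W=f_\alpha(x)-f_\alpha(x^\star)$.
Since $x^\star=\E q^\star$,
\begin{align*}
  \langle x^\star,(m\oslash x)^\theta\rangle
  &=\big\langle r^\theta,(\E q^\star)^{1-\theta}\odot(\E q(x))^\theta\big\rangle\\
  &\ge\E\big\langle r^\theta,(q^\star)^{1-\theta}\odot q(x)^\theta\big\rangle
   =\E\big[W^{(1-\alpha)\theta}M_{\alpha\theta}(r;q^\star)^{\alpha\theta}\big]\\
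  &\ge\E[W^\theta]\ge1+\theta\big(f_\alpha(x)-f_\alpha(x^\star)\big).
\end{align*}
The first inequality is H\"older's.
The second is the power mean inequality, since $L\ge\alpha$ gives $\alpha\theta\ge\alpha-1$.
The third is $e^y\ge1+y$.
Insert this into \eqref{eq:reciprocal} and add the identity $\langle\one,\log(x_{t+1}\oslash x)\rangle=(1-\langle\one,x\rangle)/L$ to obtain
\[
  B(x_{t+1})-B(x_t)\le-\frac1L\big(g_\alpha(x_t)-g_\alpha(x^\star)\big)\le0 .
\]
Because $B\ge0$ and $g_\alpha(x_t)$ is non-increasing, summation yields $g_\alpha(x_{T+1})-g_\alpha(x^\star)\le LB(x_1)/T$.
The iterates stay in the compact set $\{B\le B(x_1)\}\subset\RDpp$, and each cluster point minimizes $g_\alpha$.
By \eqref{eq:scale} and uniqueness, each cluster point equals $x^\star$.

For general $S$, the entries in $S$ follow \eqref{eq:iteration} for the alphabet $S$, so the preceding argument applies to them.
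An entry $i\notin S$ does not affect $f_\alpha$ and satisfies
\[
  \frac1{x_{t+1}^{(i)}}=\frac{\exp(x_t^{(i)}/L)}{x_t^{(i)}}\ge\frac1{x_t^{(i)}}+\frac1L .
\]
It therefore tends to $0$ and adds at most $L/T$ to $g_\alpha(x_{T+1})$.
Applying \eqref{eq:scale} completes the proof. \qed

\end{document}
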